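# Exact Synthesis of Star-Free Views from Regular Path Mappings Is 3ExpSpace-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact view synthesis asks for views under which given source queries become equivalent to given target queries. For regular path queries (RPQs), deciding whether such views exist is ExpSpace-complete. We study the problem when the views must be first-order definable, that is, star-free RPQs. For RPQ mappings given by nondeterministic automata we prove that it is decidable and 3ExpSpace-complete, even for a single mapping. It is 2ExpSpace-complete when the target automata are deterministic. This also settles the complexity of deciding whether a language equation, with a regular expression over unknowns on one side and a regular constant on the other, both given by automata, has a star-free solution. We extend decidability, for the same views, to mappings between unions of conjunctive two-way RPQs.

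## 1 Introduction

A view definition is useful only if the system that must evaluate it can express it. For path views a natural boundary is first-order logic, which defines exactly the star-free languages [15, 17]. On XML trees, for example, a downward RPQ is star-free if and only if either of the following holds.

- It can be written in relational calculus over the child and descendant relations, and hence needs no recursion.
- It can be written in Conditional XPath [14].

This paper asks when the views behind a set of schema mappings can be chosen within this boundary.

**Synthesis of path views.** Calvanese, De Giacomo, Lenzerini and Vardi introduced view synthesis in [4] and developed it in [5]. The input is a set of pairs of queries, one over the sources and one over the target. In the exact variant, each pair must become equivalent once the source symbols are replaced by their views. For RPQs, [4] gives an ExpSpace algorithm, and it names lower bounds and XML data as directions for further work.

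For RPQs, an exact mapping is a language equation with one constant side. Conway [6] showed that such an equation has finitely many maximal solutions, all regular. Bala [2] proved that solvability is ExpSpace-complete. Maximal solutions do not suffice once the views are restricted. The existence of *finite* solutions was a long-standing problem, solved by Bala [2] and Kirsten [13].

**What changes for first-order views?** Consider the mapping $a^*\leadsto(bc^*bc^*)^*$. The star-free view $V(a)=bc^*bc^*$ captures it exactly. No finite view does, and the maximal view is not star-free, since it counts $b$'s modulo 2. The counting has to be moved from the view into the recursion of the source query. In general we must choose the views together with a way of cutting every target word into unboundedly many view words.

A special case, with no cutting, asks for a star-free language between two given regular languages. This is first-order separation. Henckell [10] proved it decidable, and Place and Zeitoun [16] gave an ExpTime algorithm. We know of no published decision procedure for the general problem.

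**Contributions of the paper.** We determine the complexity of exact view existence for RPQ mappings and star-free views.

| Views | Target automata | Complexity |
|---|---|---|
| regular | nondeterministic | ExpSpace-complete [2] |
| star-free | nondeterministic | **3ExpSpace-complete** |
| star-free | deterministic | **2ExpSpace-complete** |

Asking for first-order views thus costs exactly two exponentials. We also decide the existence of star-free languages, below given regular bounds, that satisfy a monadic second-order (MSO) condition in which they occur positively. This gives decidability for conjunctive two-way mappings. Throughout, views are one-way RPQs, without XPath filters.

The upper bound uses Henckell's idea of merging the elements of a group [10], and Wilke's induction [19] as adapted in [16]. The new ingredient is a bracketing of words that records where first-order logic loses information, for all factors of a word at once. The lower bound uses nested counters in the style of Stockmeyer [18], and draws one exponential from each of two limitations of star-free views.

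**Organization of the paper.** Section 2 collects the tools and Section 3 defines the problem. Sections 4 and 5 prove the upper and lower bounds. Section 6 gives the extensions, and Section 7 concludes.

## 2 Preliminaries

An RPQ returns the pairs of nodes of an edge-labeled graph that are joined by a path with label in a given regular language. Containment of RPQs is inclusion of their languages, over graphs and over trees alike. We therefore identify an RPQ with its language. Unless stated otherwise, it is given by a nondeterministic finite automaton (NFA).

**Star-free languages.** A congruence on words is *aperiodic* if it has finite index and all subgroups of its quotient are trivial. By a subgroup we always mean a subsemigroup that is a group. For a regular language $L$, the following are equivalent [15, 17]:

1. $L$ is star-free;
2. $L$ is definable in first-order logic with the order on positions;
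3. some aperiodic congruence *saturates* $L$, that is, $L$ is a union of its classes;
4. for all words $x,u,y$, membership of $xu^iy$ in $L$ is constant from some $i$ on.

The threshold in (4) can be chosen to depend only on $L$. Star-free languages are closed under Boolean operations, concatenation, reversal and inverse morphisms. Any finitely many of them are saturated by one aperiodic congruence.

**Lemma 1.** *Let $A_1,A_2$ be disjoint alphabets, and let $K_d\subseteq A_1^+A_2^+$ be pairwise disjoint star-free languages, indexed by the letters $d$ of a finite alphabet. The substitution $d\mapsto K_d$ maps star-free languages to star-free languages.*

*Proof.* A word in $(A_1^+A_2^+)^*$ splits uniquely into blocks from $A_1^+A_2^+$, and their boundaries are first-order definable. In a sentence for the given language, let the quantifiers range over blocks. Replace each test for $d$ by a sentence for $K_d$ relativized to the block. ∎

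**Visibly pushdown automata.** A VPA pushes one symbol at each opening bracket, pops one at each closing bracket, and otherwise ignores its stack. We use two results of [1]. A VPA with $n$ states has an equivalent deterministic one with $2^{O(n^2)}$ states, and of size polynomial in this number and in the alphabet. Every MSO sentence over words with a bracket-matching relation can be effectively translated into a VPA.

**Relations.** In a monoid, write $s\le t$ if $s=xty$ for some $x,y$. Write $s<t$ if moreover $t\not\le s$. Jecker [11, Theorem 2] proved that, in the monoid of binary relations on $N$ points, every chain $f_0>f_1>\cdots$ of idempotents has at most $(N^2+N+2)/2$ elements.

## 3 The Star-Free View-Synthesis Problem

Fix a source alphabet $\Sigma_s$ and a target alphabet $\Sigma$. A *mapping* $q_s\leadsto q_t$ consists of a query $q_s$ over $\Sigma_s\cup\Sigma$ and a query $q_t$ over $\Sigma$. *Views* $V$ assign to each $a\in\Sigma_s$ an RPQ $V(a)$ over $\Sigma$, and $q_s[V]$ results from substituting them into $q_s$. Following [4], $V$ *exactly captures* a finite set $M$ of mappings if, for each of them, $q_s[V]$ is nonempty and equivalent to $q_t$. We assume that all target queries are nonempty, since otherwise no such views exist.

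**Definition 2.** *Star-free exact view existence* asks whether a given $M$ is exactly captured by views that are all star-free.

For the queries considered here equivalence is decidable, so on a positive instance the views can be found by enumeration.

We first dispose of the inclusions $q_s[V]\subseteq q_t$, using a variant of the annotations of [4]. Let $M$ consist of RPQ mappings. We may assume that source queries use only source symbols: replace each target letter $b$ by a fresh symbol $a_b$, and add the mapping $a_b\leadsto b$.

Turn the target automata into complete deterministic automata (DFAs), and let $Z$ be the disjoint union of their state sets. For a word $u$, let $r(u)\subseteq Z\times Z$ be the graph of its transition function. For a language $H$, put $r(H)=\bigcup_{u\in H}r(u)$. Then $r(HH')=r(H)\circ r(H')$, where relations are composed from left to right.

An *annotation* $\alpha$ assigns a relation on $Z$ to each source symbol. It is *sound* if, for every mapping and every $a_1\cdots a_k\in q_s$, the relation $\alpha(a_1)\circ\cdots\circ\alpha(a_k)$ leads from the initial state of $q_t$ only to its final states. This is a reachability test. Views $V$ *respect* $\alpha$ if $r(V(a))\subseteq\alpha(a)$ for all $a$. The inclusions $q_s[V]\subseteq q_t$ all hold if and only if $V$ respects a sound annotation. For the forward direction, take $\alpha(a)=r(V(a))$.

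For an aperiodic congruence $\approx$, define

$$r_\approx(u)=r([u]_\approx),\qquad V_{\alpha,\approx}(a)=\{u\mid r_\approx(u)\subseteq\alpha(a)\}.$$

We use three facts.

- **(F1)** $r(u)\subseteq r_\approx(u)$, and $r_\approx(u)\circ r_\approx(v)\subseteq r_\approx(uv)$.
- **(F2)** Refining $\approx$ can only shrink $r_\approx(u)$.
- **(F3)** Every $\approx$ has an aperiodic refinement $\approx'$ such that $r_{\approx'}(uv)\subseteq r_\approx(u)\circ r_\approx(v)$ for all $u,v$.

The first two are immediate. For (F3), let $\approx'$ saturate every concatenation of two $\approx$-classes.

**Lemma 3.** *Star-free views exactly capturing $M$ exist if and only if there is a sound $\alpha$ such that each mapping satisfies $q_t\subseteq q_s[V_{\alpha,\approx}]$ for some aperiodic $\approx$.*

*Proof.* The views $V_{\alpha,\approx}$ are star-free and respect $\alpha$. By (F2), a common refinement serves all mappings. Conversely, if $V$ respects $\alpha$ and $\approx$ saturates each $V(a)$, then $V(a)\subseteq V_{\alpha,\approx}(a)$. ∎

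It remains to eliminate the quantifier over the infinitely many congruences.

## 4 Bracket-Based Solution for RPQs

### 4.1 Bracketed words and ratings

*Bracketed words* are built from the letters of $\Sigma$ by concatenation and by the operations $\tau\mapsto\langle_P\,\tau\,\rangle$, one for each $P\subseteq Z\times Z$. Intuitively, a view that spans the whole bracket knows only that the enclosed word has its transitions in $P$.

Let $\sigma$ be any factor of a bracketed word, and let $\bar\sigma$ be $\sigma$ with its brackets erased. To define the relation $\mathrm{val}(\sigma)$, first delete the brackets that are unmatched in $\sigma$. What remains is a sequence of letters $b$ and outermost bracketed parts $\langle_P\,\tau\,\rangle$. Compose the corresponding relations $r(b)$ and $P$. The empty sequence gives the identity.

A bracketed word $\tau$ is a *bracketing* of $\bar\tau$. We call it

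- *$\approx$-optimistic* if $\mathrm{val}(\sigma)\subseteq r_\approx(\bar\sigma)$ for all its factors $\sigma$;
- *$\approx$-pessimistic* if $\mathrm{val}(\sigma)\supseteq r_\approx(\bar\sigma)$ for all its factors $\sigma$.

Fix a VPA $B$ with state set $Q$. Let $\mathrm{sum}(\tau)\subseteq Q\times Q$ consist of the pairs of states joined by a run on $\tau$. For $E\subseteq Q\times Q$, let $\langle E\rangle_P$ consist of the pairs joined by a push on $\langle_P$, then a pair of $E$, then a pop of the same stack symbol. Thus

$$\mathrm{sum}(\tau\tau')=\mathrm{sum}(\tau)\circ\mathrm{sum}(\tau'),\qquad \mathrm{sum}(\langle_P\,\tau\,\rangle)=\langle\mathrm{sum}(\tau)\rangle_P .$$

A *rating* is a pair $(P,E)$ of relations on $Z$ and on $Q$. Ratings are multiplied componentwise. A rating is *accepting* if $E$ joins an initial state to a final state. The rating of a letter $b$ is $(r(b),\mathrm{sum}(b))$.

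For a group $G$ of ratings with identity $e$, let $(P_G,E_G)$ be the componentwise union of its elements. This pair is unchanged by multiplication with an element of $G$ on either side, and so it is idempotent. Define

$$\widehat G=\Bigl(P_G,\;E_G\circ\bigl(E_G\cup\langle E_G\rangle_{P_G}\bigr)^*\circ E_G\Bigr).$$

It follows that

$$\widehat G\,\widehat G=\widehat G=e\,\widehat G=\widehat G\,e. \tag{1}$$

A semigroup of ratings is *closed* if it contains $\widehat G$ for each of its subgroups $G$. Let $\mathrm{Sat}$ be the least closed semigroup that contains the ratings of the letters.

### 4.2 Optimistic bracketings

**Lemma 4.** *If $\mathrm{Sat}$ contains an accepting rating, then for every aperiodic $\approx$ the automaton $B$ accepts some $\approx$-optimistic word.*

*Proof.* Call $\tau$ *justified* if each of its bracketed parts $\langle_P\,\tau'\,\rangle$ satisfies $P\subseteq r_\approx(\bar\tau')$. By (F1), justified words are optimistic.

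Say that a $\approx$-class $C$ *realizes* $(P,E)$ if $P\subseteq r(C)$ and each pair in $E$ lies in $\mathrm{sum}(\tau)$ for some justified $\tau$ with $\bar\tau\in C$. It suffices to show that every rating in $\mathrm{Sat}$ is realized. The class of a letter realizes its rating. If two classes realize two ratings, their product in $\Sigma^*/{\approx}$ realizes the product of the ratings.

Suppose that every element of a group $G$ is realized. The pairs $(g,C)$ such that $C$ realizes $g\in G$ form a finite semigroup $T$ that projects onto $G$. Let $f$ be an idempotent in the minimal ideal of $T$. Then $fTf$ is a group, and it still projects onto $G$. Its other projection is a subgroup of $\Sigma^*/{\approx}$, and hence a single idempotent class $C$.

This one class realizes every element of $G$, so it realizes $(P_G,E_G)$. In particular $P_G\subseteq r(C)$. Enclosing a justified $\tau$ with $\bar\tau\in C$ in a bracket labeled $P_G$ therefore gives a justified word, so $C$ also realizes $(P_G,\langle E_G\rangle_{P_G})$. Since $CC\subseteq C$, concatenating witnesses shows that $C$ realizes $\widehat G$. ∎

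### 4.3 Pessimistic bracketings

Let $S$ be a closed semigroup, $A$ a finite alphabet, and $\lambda:A\to S$ a labeling. We *derive* pairs consisting of a language and a rating by three rules.

- **(R1)** Derive $(\{b\},\lambda(b))$ for $b\in A$.
- **(R2)** From $(H,s)$ and $(H',s')$, derive $(HH',ss')$.
- **(R3)** Let $(H_1,s_1),\dots,(H_p,s_p)$ be derived, let $H=\bigcup_iH_i$, and let $k\ge1$. Suppose that $H^+$ is star-free and that a subgroup $G$ of $S$ contains every product of at least $k$ factors from $\{s_1,\dots,s_p\}$. Derive $(H^{\ge k},\widehat G)$, where $H^{\ge k}=H^{k-1}H^+$.

All derived languages are star-free, and all derived ratings lie in $S$.

**Lemma 5.** *$A^+$ has a finite partition into derived languages.*

*Proof.* We use induction on $(|S|,|A|)$, ordered lexicographically, as in [19, 16].

If $A=\{c\}$, choose $k$ such that the powers $\lambda(c)^j$ with $j\ge k$ form a group. Use the singletons $\{c^j\}$ for $1\le j<k$, and derive $\{c\}^{\ge k}$ by (R3). By (1), all the ratings obtained lie in $\{\lambda(c)\}\cup(\lambda(c)S\cap S\lambda(c))$.

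If $\lambda(c)S=S\lambda(c)=S$ for every $c$, then $\lambda(A)$ generates a finite cancellative semigroup, which is a group. Rule (R3) with $k=1$ derives $A^+$.

Otherwise $|A|\ge2$ and, up to left-right symmetry, some $c$ has $S'=\lambda(c)S\subsetneq S$. The semigroup $S'$ is closed, because $\widehat G=e\widehat G\in S'$ for each of its subgroups $G$. Put $A_0=A\setminus\{c\}$. Partition $c^+$ as in the first case, and $A_0^+$ by induction. Rule (R2) then partitions $c^+A_0^+$ into finitely many derived languages $K_d$, for $d\in A'$, with ratings in $S'$.

Label each $d$ by the rating of $K_d$. Since $|S'|<|S|$, induction gives a partition of $(A')^+$. Apply the substitution $d\mapsto K_d$ to its derivations. By Lemma 1 the star-freeness required in (R3) is preserved, so the results are derivations over $A$. They partition $(c^+A_0^+)^+$, because factorization into blocks is unique.

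Finally, every word factors uniquely according to $A_0^*\,(c^+A_0^+)^*\,c^*$. Applying (R2) to the nonempty parts gives the required partition. ∎

**Lemma 6.** *If $\mathrm{Sat}$ contains no accepting rating, there is an aperiodic $\approx$ such that every nonempty word has a $\approx$-pessimistic bracketing that $B$ rejects.*

*Proof.* Take $A=\Sigma$ and $S=\mathrm{Sat}$, and label letters by their ratings. By Lemma 5 and (F2), it suffices to prove the following for each derived pair $(H,(P,E))$:

> $r(H)\subseteq P$, and there is an aperiodic $\approx$ such that every word of $H$ has a $\approx$-pessimistic bracketing $\tau$ with $\mathrm{sum}(\tau)\subseteq E$.

We use induction on the derivation. The inclusion $r(H)\subseteq P$ is immediate for each rule. For (R1), let $\approx$ saturate $\{\varepsilon\}$ and $\{b\}$.

For (R2), concatenate the two bracketings. A factor of $\tau\tau'$ has the form $\sigma\sigma'$, where $\sigma$ and $\sigma'$ are factors of $\tau$ and $\tau'$. No matching pair of brackets is split between them, so $\mathrm{val}(\sigma\sigma')=\mathrm{val}(\sigma)\circ\mathrm{val}(\sigma')$. Take a common refinement of the two congruences and apply (F3).

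For (R3), write the given word as a product of at least $k$ words from $H=\bigcup_i H_i$, and bracket each of them by induction. Group them into consecutive *chunks* of between $k$ and $2k-1$ words. By the argument for (R2), one congruence makes all possible chunks pessimistic. Each chunk $\tau$ has $\mathrm{sum}(\tau)\subseteq E_G$, since the product of the ratings of its words lies in $G$.

Enclose each chunk other than the first and the last in a new bracket labeled $P_G$. For the resulting word, $\mathrm{sum}$ is contained in $E_G$ or in $E_G\circ(\langle E_G\rangle_{P_G})^*\circ E_G$. In both cases it is contained in the second component of $\widehat G$.

Consider a factor $\sigma$ of this word, and delete the new brackets that are unmatched in it. This leaves $\sigma_1\sigma_2\sigma_3$, where $\sigma_1$ and $\sigma_3$ are factors of chunks and $\sigma_2$ is a possibly empty sequence of complete new bracketed parts. Moreover,

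$$\mathrm{val}(\sigma)=\mathrm{val}(\sigma_1)\circ\mathrm{val}(\sigma_2)\circ\mathrm{val}(\sigma_3).$$

If $\sigma_2$ is nonempty, then $\bar\sigma_2\in H^{\ge k}$ and $\mathrm{val}(\sigma_2)=P_G\supseteq r(H^{\ge k})$. Refine the congruence so that it saturates $H^{\ge k}$ and $\{\varepsilon\}$. Then $r_\approx(\bar\sigma_i)\subseteq\mathrm{val}(\sigma_i)$ for $i=1,2,3$. Two applications of (F3) give a congruence, independent of the word, for which the same inclusion holds for $\sigma$. ∎

The division into chunks need not be first-order definable. It is used only to analyze the views, which never have to compute it.

### 4.4 The algorithm

We bound the nesting depth of $G\mapsto\widehat G$. A similar bound underlies the polynomial-space algorithm for limitedness in [12].

**Lemma 7.** *Whether $\mathrm{Sat}$ contains an accepting rating is decidable in space polynomial in $|Z|$ and the size of $B$.*

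*Proof.* Regard a rating as one relation on $N=|Z|+|Q|$ points. Let $S_0$ be the semigroup generated by the ratings of letters. Let $S_{i+1}$ be generated by $S_i$ and by all $\widehat G$ for subgroups $G$ of $S_i$.

We claim that, for $i\ge1$, each $s\in S_i\setminus S_{i-1}$ satisfies $s\le f_i<\cdots<f_0$ for some idempotents $f_j$. Such an $s$ has a factor $\widehat G\notin S_{i-1}$ with $G\subseteq S_{i-1}$. Let $e$ be the identity of $G$, so that $\widehat G\ne e$. By (1), $\widehat G\le e$. If also $e\le\widehat G$, then $\widehat G$ would be invertible in the finite monoid of all relations $exe$. Being idempotent, it would equal $e$. Hence $\widehat G<e$, which proves the claim for $i=1$.

For $i>1$, some $g\in G$ lies outside $S_{i-2}$, since $\widehat G\notin S_{i-1}$. We have $\widehat G<e\le g$, so $\widehat G$ extends the chain that induction provides for $g$. This proves the claim. By Jecker's bound, $\mathrm{Sat}=S_h$ for $h=(N^2+N+2)/2$.

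We test membership in $S_i$ recursively. Given a test for generators, membership in the generated semigroup is reachability in a graph whose vertices are ratings. By Savitch's theorem this takes polynomial additional space.

To recognize the generators $\widehat G$ of $S_{i+1}$, note that a group of ratings has at most $2^{N^2}$ elements, and hence a generating set of size at most $N^2+1$. Enumerate all lists of at most that many elements of $S_i$. For each list, use the reachability test to check whether it generates a group $G$. If it does, accumulate $(P_G,E_G)$ and compute $\widehat G$. Each of the $h$ levels of recursion uses polynomial space. ∎

**Theorem 8.** *For RPQ mappings, star-free exact view existence is in 3ExpSpace. It is in 2ExpSpace if the target queries are given by DFAs.*

*Proof.* Enumerate the sound annotations $\alpha$, and test the condition of Lemma 3 for each mapping $q_s\leadsto q_t$. The empty word is checked directly. For all sufficiently fine $\approx$, it belongs to $q_s[V_{\alpha,\approx}]$ exactly when some word of $q_s$ uses only symbols $a$ with $r(\varepsilon)\subseteq\alpha(a)$.

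Call a bracketed word *parsable* if it can be cut into factors $\sigma_1\cdots\sigma_k$ with $\mathrm{val}(\sigma_i)\subseteq\alpha(a_i)$ for some $a_1\cdots a_k\in q_s$. A VPA can guess the cuts. It stores a state of $q_s$, the value $R$ of the current factor so far, and a flag. The flag says whether a cut has occurred inside the innermost open bracket.

- On a letter $b$, it replaces $R$ by $R\circ r(b)$.
- On $\langle_P$, it pushes $R\circ P$ together with the flag, and clears the flag.
- On $\rangle$, it pops. If the flag is clear, it adopts the popped relation and flag. Otherwise it keeps the current ones.
- At a cut, it follows an $a$-transition of $q_s$ with $R\subseteq\alpha(a)$, resets $R$ to the identity, and sets the flag.

It accepts if a cut at the end of the input reaches a final state. Cuts are silent moves that do not touch the stack, so they can be eliminated. This VPA has $|q_s|\cdot2^{O(|Z|^2)}$ states.

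Determinization and complementation give a VPA $B$ that accepts a bracketed word $\tau$ exactly when $\bar\tau\in q_t$ and $\tau$ is not parsable. Its size is at most doubly exponential in a polynomial of $|Z|+|M|$. Form $\mathrm{Sat}$ for this $B$.

Suppose that $\mathrm{Sat}$ contains an accepting rating, and let $\approx$ be any aperiodic congruence. By Lemma 4, $B$ accepts an optimistic $\tau$. A factorization witnessing $\bar\tau\in q_s[V_{\alpha,\approx}]$ would lift to cuts of $\tau$ with

$$\mathrm{val}(\sigma_i)\subseteq r_\approx(\bar\sigma_i)\subseteq\alpha(a_i).$$

This would make $\tau$ parsable. Hence $\bar\tau\in q_t\setminus q_s[V_{\alpha,\approx}]$.

Otherwise, take $\approx$ from Lemma 6. Every nonempty word of $q_t$ has a pessimistic bracketing that $B$ rejects, and which is therefore parsable. Its factors satisfy

$$r_\approx(\bar\sigma_i)\subseteq\mathrm{val}(\sigma_i)\subseteq\alpha(a_i),$$

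so the word lies in $q_s[V_{\alpha,\approx}]$.

Lemma 7 decides which case holds. Finally, $|Z|$ is at most exponential in $|M|$, and it is linear for deterministic targets. ∎

## 5 Lower Bound for RPQs

A star-free view cannot tell $u^i$ from $u^{i+1}$ for large $i$. We use this twice. First, it lets us repeat one large table many times and check a different column in each copy. Second, it lets us hide bits from a view. The view must then be correct for all values of these bits, which acts as a universal quantifier.

### 5.1 Counting modulo two

Number positions from 0. Call a word *$m$-sparse* if none of its letters occurs at positions of all residues modulo $m$.

**Lemma 9.** *Let $m=2^\ell$. Over any finite alphabet, some star-free language contains all $m$-sparse words of even length and no word of odd length.*

*Proof.* Call a language *$d$-definable* if it is first-order definable with additional predicates for the residues of positions modulo $d$. We use the following observation.

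> $(*)$ Let $L$ be $d$-definable. Suppose that, for all $x,u,y$ with $d\nmid|u|$, we have $xu^iy\notin L$ for all large $i$. Then $L$ is star-free.

To see this, check condition (4) of Section 2. If $d$ divides $|u|$, annotating positions with their residues turns $xu^iy$ into a word $x'(u')^iy'$. On these words a first-order sentence is eventually constant. The other case is the hypothesis.

For $j=\ell,\dots,0$ and each letter $b$ we construct a star-free language $X_j^b$. Writing $X_j=\bigcup_bX_j^b$, we ensure:

- (a) in each word of $X_j^b$, the positions of $b$ cover all multiples of $2^j$ modulo $m$;
- (b) if $2^{j+1}\nmid|u|$, then some power of $u$ has a factor in $X_j$.

Start with $X_\ell^b=\{b\}$. Given level $j\ge1$, put $d=2^j$. Let $Y^b$ consist of the words that have a prefix in $X_j^b$ and also a factor in $X_j^b$ starting at a position congruent to $d/2$ modulo $d$. These words satisfy (a) for level $j-1$. Put $Y=\bigcup_bY^b$.

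Suppose $d\nmid|u|$. By (b), the infinite word $uuu\cdots$ has a factor in some $X_j^b$, and this factor recurs with period $|u|$. Since $d$ is a power of two, some multiple of $|u|$ is congruent to $d/2$ modulo $d$. Hence some power of $u$ has a factor in $Y$.

Let $X_{j-1}^b$ consist of the words of $Y^b$ that have no proper factor in $Y$. Every word of $Y$ has a factor in $X_{j-1}$, so (a) and (b) hold at level $j-1$. The language $X_{j-1}^b$ is $d$-definable. By the previous paragraph and $(*)$, it is star-free.

Finally, take the words of even length that have no factor in $X_0$. By (a), these include all $m$-sparse words of even length. The language is 2-definable, and it is star-free by (b) and $(*)$. ∎

### 5.2 Repeated tables

We reduce from corridor tiling. An instance consists of a set $T$ of tiles, horizontal and vertical constraints, tiles $t_0,t_f$, and a number $n$ in unary. Put

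$$\ell=2^{2^n},\qquad m=2^\ell .$$

The question is whether some rectangle of width $m$ can be tiled, with first tile $t_0$ and last tile $t_f$. By the standard encoding of space-bounded computations [8], this is 3ExpSpace-hard. With $\ell=2^n$ it is 2ExpSpace-hard.

Let $\Delta=T\cup\{/,\#\}$. A *table* is a word in $(T^m/)^+$ whose first tile is $t_0$, whose last tile is $t_f$, and whose rows satisfy the horizontal constraints. A column, numbered in $\{0,\dots,m-1\}$, is *correct* if it satisfies the vertical constraints. Define

$$W=\{z_0\#\cdots z_{p-1}\#\mid p\text{ is even, and each }z_i\text{ is a table whose column }i\bmod m\text{ is correct}\}.$$

**Lemma 10.** *If a tiling exists, there is a table $z$ with $(z\#)^{2i}\in W$ for all $i$. Otherwise, $W$ is contained in a star-free language whose words all have an even number of $\#$'s.*

*Proof.* A tiling is a table with all columns correct, which gives the first claim.

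Suppose there is no tiling. For $0\le c<m$, let $K_c$ consist of the words $z\#$ such that $z$ is a table whose least incorrect column is $c$. These languages are disjoint, and they are first-order definable because $m$ is fixed. Each word of $W$ lies in some $K_{c_0}\cdots K_{c_{p-1}}$ with $p$ even and $c_i\not\equiv i\pmod m$. The word $c_0\cdots c_{p-1}$ is $m$-sparse, since each letter $c$ avoids the residue $c$. Apply the substitution $c\mapsto K_c$ to the language of Lemma 9, and use Lemma 1. ∎

A deterministic Turing machine of polynomial size recognizes $W$, with a one-way input and a work tape of $\ell$ cells. On two tracks it keeps the number of $\#$'s read and the current column, both modulo $m$. Its control remembers the previous tile in the row and the previous tile in the column being checked. It starts, and accepts, in states that wait for an input letter, and it may idle while waiting. The *label* of a step is the letter it consumes, or $\square$ if there is none. Let $\Lambda=\Delta\cup\{\square\}$.

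We describe each step by $\ell$ *records*, one per cell. A record holds the label, and the contents of the cell and its neighbors before the step. Contents include end marks and, at the head, the state. Number the possible records $1,\dots,g$.

A DFA $D$ of polynomial size can check that the records of each step fit together, that the first configuration is initial, and that the last step accepts. A relation $R$ on records expresses that a cell is updated correctly. A *run* is a word $x_1\gamma_1\cdots x_t\gamma_t$ accepted by $D$, with $x_i\in\Lambda$ and $\gamma_i\in\{1,\dots,g\}^\ell$, such that $(\gamma_i[j],\gamma_{i+1}[j])\in R$ for all $i<t$ and all $j$. We need only two properties.

- **(P1)** Erasing $\square$ from the label sequence of a run gives a word of $W$.
- **(P2)** For each nonempty $w\in W$ there is a $p$ such that inserting $\square^p$ after every letter of $w$ gives the label sequence of a run.

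### 5.3 The mappings

The target alphabet $\Sigma$ consists of $\Lambda$, the binary symbols $0,1$, the symbols $\bullet,\circ,\vdash,\dashv$ and the semicolon, and four *digit letters* $d$. Each digit letter stands for a pair of a *bit* and a *carry*. We encode runs in the following format, where the two copies of $d$ in a digit are equal:

$$\begin{aligned}
\mathit{digit}&=d\,(0+1)^n\,d\,\circ^+, &\qquad \mathit{address}&={\vdash}\;\mathit{digit}^+\,{\dashv},\\
\mathit{cell}&=\bullet^+\,\mathit{address}\;\bullet^+\,;\;, &\qquad \mathit{line}&=\Lambda\;\mathit{cell}^+ .
\end{aligned}$$

The $n$ binary symbols of a digit give its *index*. An address is *proper* if its indices are $0,\dots,2^n-1$ in order, its first carry is 1, and each later carry is the conjunction of the preceding bit and carry. Its bits then denote a number below $\ell$, least significant bit first. Adding each bit to its carry modulo 2 gives the bits of the successor modulo $\ell$.

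Consider three conditions on a word.

- **(C1)** The word is in $\mathit{line}^+$, and all addresses are proper. In each line, the first address and no other denotes 0, and the last denotes $\ell-1$. The two $\bullet$-blocks of each cell have the same length modulo $g$; this residue, taken in $\{1,\dots,g\}$, is the record of the cell. The sequence of labels and records is accepted by $D$.
- **(C2)** Each address after the first denotes the successor, modulo $\ell$, of the preceding one.
- **(C3)** In consecutive lines, the records of cells with the same address number are related by $R$.

A word that satisfies all three encodes a run, and every run has such encodings. The violations of (C1) are accepted by an NFA $F$ of polynomial size. In particular, it detects a wrong index by guessing a position at which the increment fails.

There are three source symbols $a_1,a_2,a_3$. The mapping $a+U\leadsto U$ is exactly captured if and only if $V(a)\subseteq U$. We use such mappings to impose the following bounds.

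**Bounds on $a_1$.** For $1\le j\le n$, let $U_{1,j}$ consist of the words with exactly one $\vdash$ that begin and end with maximal binary blocks of length $n$ agreeing in position $j$. Each $U_{1,j}$ has a DFA of polynomial size. Their intersection $U_1$ is star-free. In a word satisfying (C1), the factors in $U_1$ are exactly those that run from an index to the same index in the next address.

**Bound on $a_2$.** The *selected* digit of an address is the first one whose $\circ$-block has odd length, if there is one. A word in $\mathit{address}\;\Sigma^*\,\mathit{address}$ is *exposed* if its first and last addresses have selected digits with equal indices and different bits. Let $U_2$ consist of the words of this form that contain exactly one label and are not exposed.

An NFA of polynomial size accepts $U_2$. It guesses the start of the last address and a reason why the word is not exposed: a selection is missing, the bits agree, or the indices differ at a guessed position.

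**Bound on $a_3$.** Let $U_3$ consist of the words with an even number of $\#$'s.

The last mapping is

$$F+F_2+F_3+a_3\;\leadsto\;\Sigma^*. \tag{2}$$

Here $F_2$ is the union of the expressions $\Sigma^*d\,a_1\,d'\,\Sigma^*$ in which the bit of $d'$ differs from the sum, modulo 2, of the bit and carry of $d$. The query $F_3$ is the union, over all $(i,j)\notin R$, of

$$\Sigma^*\,(\Lambda+{;})\;\bullet^{i}(\bullet^g)^*\;a_2\;\bullet^{j}(\bullet^g)^*\,{;}\;\Sigma^* .$$

The resulting set $M$ of mappings is computable in polynomial time.

**Lemma 11.** *Star-free views exactly capturing $M$ exist if and only if there is no tiling.*

*Proof.* Suppose there is no tiling. Let $V(a_1)=U_1$. Let $V(a_2)$ consist of the words with exactly one label that begin and end with proper addresses denoting the same number. No such word is exposed. This language is star-free, since there are finitely many proper addresses up to the lengths of their $\circ$-blocks. Let $V(a_3)$ be the inverse image of the star-free language of Lemma 10 under the morphism that erases the letters outside $\Delta$. All the bounds hold.

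Every word belongs to the left side of (2). If it violates (C1), it is in $F$. If it satisfies (C1) but not (C2), it is in $F_2[V]$. If it satisfies both but not (C3), it is in $F_3[V]$. Otherwise it encodes a run, and it is in $V(a_3)$ by (P1).

Conversely, suppose that a tiling exists and that star-free views $V$ exactly capture $M$. Choose $N\ge1$ such that, for every view and all $x,u,y$, membership of $xu^iy$ is constant for $i\ge N$. By Lemma 10 and (P2), some run has a label sequence $v^{2N}$, where $v$ contains exactly one $\#$. Encode this run by a word $w$ in which all $\circ$-blocks have length $2N$ and all $\bullet$-blocks have length at least $N$. We show that $w$ is missing from the left side of (2).

The word $w$ satisfies (C1)–(C3). So $w\notin F$, and $w\notin F_2[V]$ because $V(a_1)\subseteq U_1$.

Suppose $w\in F_3[V]$. Then a factor $y\in V(a_2)$ joins the addresses of two cells, in consecutive lines, whose records are not related by $R$. By (C3), these addresses have different bits at some index. In $y$, lengthen the $\circ$-blocks of those two digits by one. By the choice of $N$, the result is still in $V(a_2)$. But it is exposed, contradicting $V(a_2)\subseteq U_2$.

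Suppose $w\in V(a_3)$. Shortening all $\bullet$-blocks to length $N$ preserves membership. The lines then differ only in their labels, so the result is $u^{2N}$ for a word $u$ with exactly one $\#$. Hence $u^{2N+1}\in V(a_3)$, contradicting $V(a_3)\subseteq U_3$. ∎

**Theorem 12.** *For RPQ mappings given by NFAs, star-free exact view existence is 3ExpSpace-complete. If the target queries are given by DFAs, it is 2ExpSpace-complete. Both lower bounds hold for a single mapping.*

*Proof.* Both classes are closed under complement. The first claim therefore follows from Theorem 8 and Lemma 11.

For deterministic targets, take $\ell=2^n$ and let an address be ${\vdash}(0+1)^n{\dashv}$. Now $F$ can also detect violations of (C2), so we drop $a_1$ and $F_2$. Replace $U_2$ by $n$ bounds. The $j$-th consists of the words in $\mathit{address}\;\Sigma^*\,\mathit{address}$ with exactly one label whose first and last addresses agree in position $j$. All targets now have DFAs of polynomial size. The proof of Lemma 11 goes through, with $w\notin F_3[V]$ following directly from these bounds.

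To obtain a single mapping, take fresh target letters $e_i$ and replace the mappings $q_{s,i}\leadsto q_{t,i}$ by $\sum_ie_i\,q_{s,i}\leadsto\sum_ie_i\,q_{t,i}$. A solution of the old mappings solves the new one. A solution of the new one, intersected with $\Sigma^*$, solves the old ones. Star-freeness and determinism are preserved. ∎

## 6 Extensions

Lemmas 4, 6 and 7 hold for every VPA $B$. They therefore apply to conditions more general than coverage by an RPQ.

### 6.1 Positive MSO conditions

Consider MSO sentences over nonempty words with additional atoms $X_i(x,y)$. Given languages $V_i$, such an atom holds if $x\le y$ and the factor from position $x$ to position $y$ belongs to $V_i$. A sentence is *positive* if each of these atoms occurs under an even number of negations.

**Theorem 13.** *Given regular languages $U_1,\dots,U_k$ and a positive MSO sentence $\varphi$, it is decidable whether there are star-free $V_i\subseteq U_i$ that make $\varphi$ true in all nonempty finite words.*

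*Proof.* Define $Z$ and $r$ from complete DFAs for the $U_i$. Let $\alpha(i)$ contain all pairs except those that join the initial state of the $i$-th DFA to one of its nonfinal states. Then $H\subseteq U_i$ if and only if $r(H)\subseteq\alpha(i)$. By positivity, it suffices to consider the languages $V_{\alpha,\approx}(i)$.

Given a bracketed word $\tau$, evaluate $\varphi$ on $\bar\tau$ with the following interpretation. For $x\le y$, the atom $X_i(x,y)$ holds if the factor $\sigma$ of $\tau$ from letter $x$ to letter $y$ has $\mathrm{val}(\sigma)\subseteq\alpha(i)$. This is MSO-definable in $\tau$: the outermost parts of $\sigma$ are definable from the matching relation, and their values are multiplied in a finite monoid. So we can construct a VPA $B$ that accepts the bracketed words on which $\varphi$ fails.

On a $\approx$-optimistic word, every atom true under $V_{\alpha,\approx}$ is true under this interpretation. On a $\approx$-pessimistic word the converse holds. If $\mathrm{Sat}$ contains an accepting rating, Lemma 4 and positivity give, for each $\approx$, a word on which $\varphi$ fails under $V_{\alpha,\approx}$. Otherwise Lemma 6 gives a $\approx$ for which $\varphi$ holds on every word. Lemma 7 decides between the two cases. ∎

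### 6.2 UC2RPQs

A two-way RPQ may traverse an edge backwards, using an inverse letter. A UC2RPQ is a union of conjunctive queries whose atoms are two-way RPQs. In $q_s[V]$, the inverse of a source symbol is replaced by the inverse of its view.

A *canonical database* of a UC2RPQ is obtained from one disjunct by replacing each atom with a fresh path that spells one of its words. Inverse letters give backward edges, and the empty word identifies the endpoints. A containment $q\sqsubseteq q'$ holds exactly when $q'$ returns the distinguished tuple on every canonical database of $q$, and containment is decidable [3].

**Theorem 14.** *For mappings between UC2RPQs, it is decidable whether they are exactly captured by star-free one-way RPQ views.*

*Proof.* We first obtain regular bounds on the views, by a saturation argument like those of [4, 9]. The target queries are MSO-definable, say with quantifier rank at most $d$. Write $u\sim v$ if the paths labeled $u$ and $v$, with distinguished endpoints, satisfy the same MSO sentences of rank $d$. This equivalence has finitely many classes, all effectively regular.

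Let $U$ be the closure of views $V$ under $\sim$. Each canonical database of $q_s[U]$ arises from one of $q_s[V]$ by replacing paths, attached only at their endpoints, with equivalent paths. Such replacements preserve MSO formulas of rank $d$, by the composition theorem [7]. Thus $q_s[V]\sqsubseteq q_t$ implies $q_s[U]\sqsubseteq q_t$.

We may therefore enumerate the finitely many $\sim$-closed $U$ that satisfy all containments $q_s[U]\sqsubseteq q_t$. For each we look for star-free $V\subseteq U$ with $q_t\sqsubseteq q_s[V]$. Star-free languages are closed under union, so each mapping and each disjunct of $q_t$ can be treated separately. Choose $Z,r,\alpha$ for the bounds $U(a)$ as in Theorem 13.

Fix a disjunct with $h$ atoms and $p$ variables, and encode its canonical databases by words $\#w_1\#\cdots\#w_h\#$. The database is MSO-interpretable in its encoding. A *segment* is a nonempty directed path inside the path of one atom. Its label is a factor of some $w_i$, or the inverse of one.

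For each $P\subseteq Z\times Z$, introduce an unknown $X_P$ bounded by $\{u\in\Sigma^+\mid r(u)\subseteq P\}$, and an unknown $X_P^-$ bounded by the inverses of these words. A *$P$-segment* is a segment whose factor in the encoding belongs to $X_P$ or to $X_P^-$, according to its direction. Put $J=p\,2^{|Z|^2}+1$.

Interpret each source symbol $a$ as the set of pairs joined by consecutive $P_1$-, …, $P_j$-segments, where

$$0\le j\le J,\qquad P_1\circ\cdots\circ P_j\subseteq\alpha(a). \tag{3}$$

Let $\varphi$ say that, if the word encodes a canonical database, then $q_s$ returns the distinguished tuple under this interpretation. This is a positive MSO sentence. By Theorem 13, it remains to show that $\varphi$ has a star-free solution within the bounds exactly when the required views exist.

Given a solution, let $H_P$ be the union of $X_P$ and the inverse of $X_P^-$. Let $V(a)$ be the union of the products $H_{P_1}\cdots H_{P_j}$ that satisfy (3). This finite union is star-free and contained in $U(a)$, and $q_t\sqsubseteq q_s[V]$ holds for the chosen disjunct.

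Conversely, given views $V$, let $\approx$ be an aperiodic congruence that saturates them. Put $X_P=\{u\in\Sigma^+\mid r_\approx(u)\subseteq P\}$, and let $X_P^-$ be its inverse. Take a path with label in $V(a)$, and cut it at each visit to a variable of the disjunct. This gives segments with labels $u_1,\dots,u_j$. Put $P_i=r_\approx(u_i)$. By (F1), $P_1\circ\cdots\circ P_j\subseteq\alpha(a)$.

If $j>J$, two cuts occur at the same node with the same product $P_1\circ\cdots\circ P_i$. Deleting the segments between them changes neither the endpoints nor the total product. Repeating this gives (3), so $\varphi$ holds. ∎

## 7 Conclusions

One can decide whether RPQ mappings are exactly captured by first-order path views, and the problem is two exponentials harder than for unrestricted regular views. The same bounds hold for downward RPQ mappings over trees.

Two questions remain. Theorem 14 passes through MSO and gives no tight bound for conjunctive mappings. Also, our views depend only on the label of a path. XPath views with filters can inspect the surroundings of a path, and annotations alone no longer describe when such views are sound.
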